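# Curves, Martingales and the Failure of Regularity in Nonconvex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study where the saddle-point criterion and the image regularity condition fail in a finite-dimensional, cone-constrained vector optimization problem whose right-hand side varies. The cones are pointed and solid, the data are continuous, the objective is bounded and the feasible sets are compact. No convexity or constraint qualification is assumed. First, we prove that the pairs (weight, right-hand side) for which the distance-penalty Lagrangian has no saddle-point form a $G_\delta$ set in which no bounded martingale of weights spends positive time while the constraint is relaxed. Every bounded set of this kind is exactly the failure set of some problem. Then, for the Benson properly efficient solutions that violate image regularity, we prove an analogous description, relative to the set of all such solutions, with Lipschitz curves in place of martingales. The two classes of sets differ already for two objectives and one constraint.

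**Key words:** *Benson proper efficiency, image regularity condition, saddle-point, calmness, martingale.*

**Mathematics Subject Classification:** *90C26, 90C29, 90C31, 60G44*

## 1 Introduction

A basic task in vector optimization is to certify a properly efficient solution by a Lagrangian function. Chen and Rong [4] did so for Benson proper efficiency under generalized convexity and a Slater condition. For nonconvex problems, Li, Li, You and Chen [14] used image space analysis. They proved that a generalized saddle-point implies the image regularity condition (see also [6]), that this condition implies Benson proper efficiency, and that the second implication cannot be reversed. These conditions are closely related to calmness and exact penalization [3, 12]. Recent criteria for global saddle-points are given in [7].

For one objective, failure is known to be rare. Clarke [5] showed that a problem with inequality constraints is calm for almost every right-hand side. The reason is the monotonicity of the value function, and finer results on cone-monotone functions appear in [2, 8]. In particular, Duda [8, proof of Theorem 15] showed that such a function is pointwise Lipschitz at almost every point of each Lipschitz curve whose direction is close to a given interior vector of the cone. In one variable there is an exact converse, due to Jarník [13]: for every null $G_\delta$ set, some continuous monotone function has infinite derivative on that set and finite Dini derivatives elsewhere.

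With several objectives, some solutions of a problem may be regular and others not, and some weights may admit a saddle-point and others not. This suggests a question about the two conditions of [14] that does not appear to have been considered. *As the right-hand side varies, exactly which sets can be their failure sets?*

We answer it under the continuity and boundedness assumption (A) below. First, the failure set of the weighted-sum saddle-point criterion is a $G_\delta$ set that is null along martingales, and every bounded set of this kind occurs (Theorem 4.2). Then, the failure set of image regularity is the trace, on the set of Benson solutions, of a $G_\delta$ set that is null along Lipschitz curves. Again, every bounded curve-null $G_\delta$ set occurs (Theorem 4.4). Finally, we deduce an exact converse of Clarke's theorem for bounded sets and any number of constraints. For one constraint, we also determine the rules for choosing weights that succeed at almost every level in every problem, and we show that the two classes of null sets differ.

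Several ideas in the proofs come from elsewhere. For curves, Lemma 3.3 adapts the width functions of Alberti, Csörnyei and Preiss [1]; see [15, Lemma 2.4]. For martingales, it uses their classical duality with convex functions [18] and a compactness argument in the spirit of [16]. Lemma 3.4 adapts Richberg's gluing of plurisubharmonic functions [17]. For curves, the first assertion of Theorem 3.5 is a version of an unpublished result of Máthé reported in [15, Section 1]. We prove it independently, by an argument that also covers martingales.

Section 2 defines the failure sets and the null sets. Section 3 relates the null sets to cone-monotone functions. Section 4 contains the main theorems and their consequences.

## 2 Preliminaries

Let $C\subset\mathbb R^\ell$ and $D\subset\mathbb R^m$ be closed, convex, pointed cones with nonempty interiors and dual cones $C^*$, $D^*$. The Euclidean norm is $|\cdot|$. Fix unit vectors
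$$e\in\operatorname{int}C\cap\operatorname{int}C^*,\qquad d\in\operatorname{int}D\cap\operatorname{int}D^*.$$
They exist by separation, since a vector that is nonnegative on $C$ and nonpositive on $C^*$ must vanish.

Put $Y=e^\perp$ and $Z=Y\times\mathbb R^m$. For $z=(\sigma,b)\in Z$, write $z+td=(\sigma,b+td)$. Let $\tau(b)=\langle d,b\rangle$, and fix $\kappa\ge1$ with $|v|\le\kappa\tau(v)$ on $D$. We use the scalarizing functions [10]
$$\xi(y)=\max\{t:y-te\in C\},\qquad \rho(v)=\max\{t:v-td\in D\}.$$
They are concave, positively homogeneous, Lipschitz and increasing for the respective cones. Moreover, $\xi(y+te)=\xi(y)+t$ and $\xi\le\langle e,\cdot\rangle$. The function $\delta(v)=\max\{0,-\rho(v)\}$ is the least $t\ge0$ with $v+td\in D$, and
$$\operatorname{dist}(v,D)\le\delta(v)\le\operatorname{Lip}(\rho)\operatorname{dist}(v,D).\tag{2.1}$$

For $b\in\mathbb R^m$, consider
$$(P_b)\qquad \min{}_C\ f(x)\quad\text{s.t.}\quad g(x)+b\in D,\ \ x\in X,$$
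with feasible set $S_b$. Increasing $b$ relaxes the constraint. We assume throughout:

**(A)** $X$ is a nonempty closed subset of a Euclidean space, $f:X\to\mathbb R^\ell$ and $g:X\to\mathbb R^m$ are continuous, and $f(X)$ and each $S_b$ are bounded.

For example, (A) holds for continuous data on a compact set.

A point $\bar x\in S_b$ is a *Benson solution* (Benson properly efficient) if
$$\operatorname{cl}\operatorname{cone}(f(\bar x)-f(S_b)-C)\cap C=\{0\}.$$
Its extended image is $\mathcal E=\{(f(\bar x)-f(x),\,g(x)+b):x\in X\}-(C\times D)$. The *image regularity condition* [14, (3.2)] is
$$\operatorname{cl}\operatorname{cone}\mathcal E\cap\big((C\setminus\{0\})\times\{0\}\big)=\emptyset.\tag{2.2}$$
The *label* of a Benson solution is $(\sigma,b)$, where $\sigma$ is the orthogonal projection of $f(\bar x)$ onto $Y$. By efficiency, the label determines $f(\bar x)$, and hence whether (2.2) holds.

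Up to a positive factor, the strictly positive weights are the vectors $e+\sigma$ with $\sigma$ in the bounded open set $\Lambda=\{\sigma\in Y:e+\sigma\in\operatorname{int}C^*\}$. For $(\sigma,b)\in\Lambda\times\mathbb R^m$, let
$$L(x,r)=\langle e+\sigma,f(x)\rangle+r\operatorname{dist}(g(x)+b,D),\qquad (x,r)\in X\times\mathbb R_+.\tag{2.3}$$
A *saddle-point* is a pair with $L(\bar x,r)\le L(\bar x,\bar r)\le L(x,\bar r)$ for all $(x,r)$.

**Definition 2.1.** Let $\mathcal B\subset Z$ be the set of labels of Benson solutions, and $\mathcal I\subset\mathcal B$ the set of labels at which (2.2) fails. Let $\mathcal J$ be the set of $(\sigma,b)\in\Lambda\times\mathbb R^m$ for which $S_b\ne\emptyset$ and (2.3) has no saddle-point.

**Remark 2.2.** Let $D=\mathbb R^m_+$, with the $l_1$ norm. For the objective multipliers $(\mu,\alpha)=(e+\sigma,0)$, the generalized Lagrangian of [14] is $\langle\mu,f(x)\rangle+\pi(g(x)+b)$, where
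$$\pi(v)=\theta\|v\|_1-\langle\lambda,v\rangle,\qquad \lambda_i\ge\theta\ge0.$$
It has a saddle-point if and only if (2.3) has one. Indeed, at a saddle-point $\bar x$ is feasible and $\pi(g(\bar x)+b)=0$, while $\pi$ is at most a multiple of $\operatorname{dist}(\cdot,D)$. Conversely, for $\lambda=(\theta,\dots,\theta)$, the function $\pi$ is $2\theta$ times the $l_1$ distance to $D$.

**Definition 2.3.** A *test* is a family $z_t=(M_t,\beta_t)\in Z$, $t\ge0$, of one of the following types.

1. The map $t\mapsto z_t$ is a nonrandom Lipschitz curve, and $\beta_t'\in\operatorname{int}D$ for a.e. $t$.
2. On some filtered probability space, $M$ is a bounded right-continuous martingale, and $\beta$ is adapted, with Lipschitz paths satisfying $\beta'_t\in\operatorname{int}D$ for a.e. $t$.

Its occupation measure is $\nu(A)=\mathbb E\int_0^\infty 1_A(z_t)\,dt$. A Borel set $A\subset Z$ is *curve-null* if $\nu(A)=0$ for all tests of type 1, and *martingale-null* if $\nu(A)=0$ for all tests of type 2. A test is *normalized* if $\beta_0$ is nonrandom and $\tau(\beta'_t)=1$ a.e.

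For $D=\mathbb R_+$, a normalized test has $\beta_t=\beta_0+t$, so time is simply the constraint level.

## 3 Null Sets and Cone-Monotone Functions

Fix $R\ge1$ and $j\in\{1,2\}$, and put
$$B=\{\sigma\in Y:|\sigma|\le R\},\qquad Z_R=B\times\mathbb R^m,\qquad W=\{(\sigma,b)\in Z:|\sigma|<R,\ |b|<R\}.$$
Let $\mathcal P_1$ consist of the functions $u:Z_R\to\mathbb R$ that are $D$-increasing in $b$ and satisfy
$$\|u\|:=\max\Big\{\sup|u|,\ \sup_b\operatorname{Lip}u(\cdot,b)\Big\}<\infty.$$
Let $\mathcal P_2$ consist of those that are also convex in $\sigma$. Each $\mathcal P_j$ is a convex cone, and a supremum of members of norm at most $a$ is a member of norm at most $a$.

We say that $u$ has *slope $r$* on a relatively open set $V\subset Z_R$ if $u(z+td)\ge u(z)+rt$ whenever $t\ge0$ and $[z,z+td]\subset V$. Subdividing segments shows that this property is local. For $A\subset Z_R$, define
$$c_j(A)=\inf\{\|u\|:u\in\mathcal P_j\text{ has slope 1 on a neighborhood of }A\}.$$
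For bounded $u$ and $r>0$, put
$$T_ru(z)=\sup_{t\ge0}\{u(z+td)-rt\},\qquad N(u)=\{z:T_ru(z)>u(z)\text{ for all }r>0\}.$$
Thus $z\in N(u)$ exactly when the quotients $(u(z+td)-u(z))/t$, $t>0$, are unbounded above. Directly from the definition,
$$T_ru(z+td)\le T_ru(z)+rt\qquad(t\ge0).\tag{3.1}$$

**Lemma 3.1.**

(i) *If $u\in\mathcal P_j$, then $T_ru\in\mathcal P_j$, $\|T_ru\|\le\|u\|$, and $T_ru$ is $r\operatorname{Lip}(\rho)$-Lipschitz in $b$.*

(ii) *If a bounded function $u$ has slope 1 on $V$, then so does $T_1u$.*

(iii) *If $u\in\mathcal P_j$ is upper semicontinuous, then $N(u)$ is a $G_\delta$ set and $c_j(N(u))=0$.*

*Proof.* (i) Use (3.1) and $b+\delta(b-b')d-b'\in D$ for the Lipschitz bound. The other assertions are immediate.

(ii) Let $[z,z+sd]\subset V$. For $0\le t\le s$ we have $u(z+td)-t\le u(z+sd)-s$. The supremum defining $T_1u(z)$ may therefore be restricted to $t\ge s$, which gives $T_1u(z)=T_1u(z+sd)-s$.

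(iii) The sets $U_r=\{T_ru>u\}$ are open by (i), and they decrease to $N(u)$. For $z\in U_r$, the supremum defining $T_ru(z)$ is attained at some $t_0>0$. By (3.1),
$$T_ru(z+sd)=T_ru(z)+rs\qquad(0\le s\le t_0).$$
For $s=t_0$ the right side equals $u(z+t_0d)$, so $z+t_0d\notin U_r$. Hence every segment $[z,z+sd]\subset U_r$ has $s<t_0$, and $T_ru$ has slope $r$ on $U_r$. Consequently $c_j(N(u))\le\|u\|/r$ for every $r$. □

**Lemma 3.2.** *Let $A\subset Z_R$ be Borel with $c_j(A)=0$. Then $\nu(A)=0$ for every test of type $j$ whose component $M$ stays in $B$. If $j=1$, then $A$ is curve-null.*

*Proof.* By Lemma 3.1, there are Lipschitz functions $u\in\mathcal P_j$ of arbitrarily small norm with slope 1 on an open set $V\supset A$. Fix $t_*>0$ and put $t_i=it_*/n$. Write $u(z_{t_{i+1}})-u(z_{t_i})=a_i+a_i'$, where
$$a_i=u(M_{t_{i+1}},\beta_{t_i})-u(z_{t_i}),\qquad a_i'=u(z_{t_{i+1}})-u(M_{t_{i+1}},\beta_{t_i})\ge0.$$
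If $j=1$, then $\sum_i|a_i|\le t_*\operatorname{Lip}(M)\|u\|$. If $j=2$, then $\mathbb Ea_i\ge0$ by the conditional Jensen inequality. In both cases $\mathbb E\sum_i a_i'\le H\|u\|$, with $H$ independent of $u$ and $n$.

Concavity and homogeneity of $\rho$ give
$$s_i:=\rho(\beta_{t_{i+1}}-\beta_{t_i})\ge\int_{t_i}^{t_{i+1}}\rho(\beta'_t)\,dt.$$
Call $[t_i,t_{i+1})$ *good* if the segment of length $s_i$ from $(M_{t_{i+1}},\beta_{t_i})$ in direction $d$ lies in $V$. In that case $a_i'\ge s_i$. If $t<t_*$ and $z_t\in V$, right-continuity shows that the interval containing $t$ is good for all large $n$. Fatou's lemma yields
$$\mathbb E\int_0^{t_*}1_A(z_t)\rho(\beta'_t)\,dt\le H\|u\|.$$
Since $\rho(\beta'_t)>0$ a.e., we obtain $\nu(A)=0$.

For $j=1$, replacing an arbitrary $M$ by its metric projection onto $B$ gives another test and does not decrease $\nu(A)$. This proves the last assertion. □

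We prove the converse first for compact sets.

**Lemma 3.3.** *Let $K\subset W$ be compact. If $\nu(K)=0$ for every normalized test of type $j$, then $c_j(K)=0$.*

*Proof.* Fix $0<\varepsilon\le1/2$ and let
$$Q=\{(1-\varepsilon)v+\varepsilon d:v\in D,\ \tau(v)=1\}.$$
This is a compact convex subset of $\operatorname{int}D$ containing $d$, and $\tau=1$ on $Q$.

For $\sigma\in2B$ and $\tau(b)\ge-R$, let $\mathcal T(\sigma,b)$ be the class of tests of type $j$ with
$$\beta_0=b,\qquad \beta'_t\in Q\ \text{a.e.},\qquad M_t\in2B,\qquad \mathbb EM_0=\sigma.$$
When $j=1$ we also require $\operatorname{Lip}(M)\le1/\varepsilon$. Such a test can be preceded by a waiting period during which $M=\sigma$ and $\beta$ moves to $b$ with a constant velocity in $Q$. For $j=2$, the filtration is taken to be trivial during that period.

Let $V_n$ be the open $1/n$-neighborhood of $K$, with $n$ so large that $V_n\subset W$. Put
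$$\omega_n(z)=\sup_{\mathcal T(z)}\nu(V_n).$$
This function vanishes where $\tau(b)\ge R$.

*Step 1: $\sup\omega_n\to0$.* Otherwise there are $a>0$ and tests $z^n=(M^n,\beta^n)$ in these classes with $\nu_n(V_n)\ge a$. By adding a waiting period, assume $\tau(\beta_0^n)=-R$. Then $W$ can be visited only before time $2R$, and so the sequence $\beta^n_0$ is bounded. We claim that, along a subsequence, $z_t^n\to z_t$ in law for a.e. $t$, where $z$ is a normalized test of type $j$.

For $j=1$ this follows from the Arzelà–Ascoli theorem and the convexity and closedness of $Q$.

For $j=2$, the families $(z^n_s)_{s\in\mathbb Q_+}$ take values in a fixed countable product of compact sets. A subsequence converges in law to some $(\hat M_s,\beta_s)_{s\in\mathbb Q_+}$. Let $(\mathcal G_s)$ be the filtration generated by both components. Almost surely $\beta_{s'}-\beta_s\in(s'-s)Q$ for $s<s'$, so $\beta$ extends to a Lipschitz path with derivative in $Q$. Its initial value is nonrandom.

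The martingale identities, tested against continuous functions of finitely many earlier coordinates, pass to the limit. Hence $\hat M$ is a bounded $(\mathcal G_s)$-martingale. By Doob's regularization theorem, $M_t=\lim_{s\downarrow t}\hat M_s$ is a right-continuous martingale for the filtration $\bigcap_{s>t}\mathcal G_s$. Thus $z=(M,\beta)$ is a normalized test.

For rationals $s<t<s'$, orthogonality of martingale increments gives
$$\limsup_n\mathbb E|M^n_{s'}-M^n_t|^2\le\mathbb E|\hat M_{s'}|^2-\mathbb E|\hat M_s|^2.$$
The function $s\mapsto\mathbb E|\hat M_s|^2$ is nondecreasing. So, outside a countable set of $t$, the right side tends to zero as $s\uparrow t$ and $s'\downarrow t$. The paths $\beta^n$ are equi-Lipschitz, and therefore $z^n_t\to z_t$ in law for these $t$. This proves the claim.

For a.e. $t$ and every $k$, the portmanteau theorem now gives
$$\limsup_n\mathbb P(z_t^n\in V_n)\le\mathbb P(z_t\in\operatorname{cl}V_k).$$
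Let $k\to\infty$ and apply the reverse Fatou lemma on $[0,2R]$. We obtain $\nu(K)\ge a$, a contradiction.

*Step 2: construction of a function of small norm.* Choose $n$ with $\omega_n\le\varepsilon$. Adding a waiting period shows that $-\omega_n$ is nondecreasing in every direction $(0,v)$ with $v\in Q$, and has slope 1 on $V_n$.

Put $p=T_1(-\omega_n)$ on $B\times\{\tau\ge-R\}$. The function $p$ has the same two properties, the second by Lemma 3.1(ii). It takes values in $[-\varepsilon,0]$ and vanishes for $\tau\ge R$. It is also $\varepsilon$-Lipschitz in $\sigma$:

- If $j=1$ and $t=\varepsilon|\sigma-\sigma'|$, we can prefix the straight segment from $(\sigma,b)$ to $(\sigma',b+td)$ to any test starting at the latter point. With (3.1), this gives $p(\sigma,b)\le p(\sigma',b+td)\le p(\sigma',b)+t$.
- If $j=2$, choosing between two tests by a coin toss at time zero shows that $\omega_n(\cdot,b)$ is concave on $2B$. Hence it is $(\varepsilon/R)$-Lipschitz on $B$. It follows that $p(\cdot,b)$ is convex and $\varepsilon$-Lipschitz.

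For $v\in D\setminus\{0\}$ and $t=\varepsilon\tau(v)/(1-\varepsilon)$, the vector $v+td$ is a positive multiple of an element of $Q$. Thus
$$p(\sigma,b)\le p(\sigma,b+v+td)\le p(\sigma,b+v)+2\varepsilon\tau(v).$$
Define $u=p+2\varepsilon\min\{\tau,R\}$ where $\tau\ge-R$, and $u=-\varepsilon(1+2R)$ elsewhere. Then $u$ is $D$-increasing on the slab $|\tau|\le R$, constant for $\tau\ge R$, and at its minimum for $\tau<-R$. So $u\in\mathcal P_j$. It has slope 1 on $V_n$, and $\|u\|\le\varepsilon(1+2R)$. Let $\varepsilon\to0$. □

To pass to $G_\delta$ sets, we use the function
$$q(\sigma,b)=|\sigma|^2+\kappa\max\{-R,\min\{\tau(b),R\}\}.$$
It belongs to $\mathcal P_2$ and has slope 1 on $W$. If $\chi$ is smooth, supported in $W$, and bounded by $\varepsilon$ together with its first two derivatives, then differentiation shows that
$$\chi+\varepsilon q\in\mathcal P_2\subset\mathcal P_1.\tag{3.2}$$

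**Lemma 3.4.** *Let $A\subset U\subset W$, with $U$ open and nonempty, and put*
$$a=\sup\{c_j(A\cap K):K\subset U\text{ compact}\}.$$
*For every $\varepsilon>0$ there is a Lipschitz function $w\in\mathcal P_j$ with slope 1 near $A$ and $\|w\|\le a+\varepsilon(3+\|q\|)$. In particular, $c_j(A)=a$. If $a=0$, we may also require*
$$0\le w-\varepsilon q\le\varepsilon\operatorname{dist}(\cdot,Z\setminus U)\quad\text{on }Z_R.\tag{3.3}$$

*Proof.* Note that $a\le\|q\|<\infty$. Exhaust $U$ by compact sets $K_n\subset\operatorname{int}K_{n+1}$. By Lemma 3.1, there are equi-Lipschitz functions $u_n\in\mathcal P_j$ with slope 1 near $A\cap K_n$ and $\|u_n\|\le a+\varepsilon/n$. Passing to a subsequence, assume $u_n\to u$ uniformly on $W$.

Rescale the members of a locally finite smooth partition of unity on $U$, with compact supports, to obtain functions $\chi_i\ge0$ satisfying the bounds required for (3.2). Choose $\eta_i\in(0,\varepsilon]$ so small that the sets $\{\chi_i>2\eta_i\}$ cover $U$. Then choose $n_i$ with $\operatorname{supp}\chi_i\subset K_{n_i}$ and $|u_{n_i}-u|\le\eta_i$ on $W$. Put
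$$w_i=u_{n_i}-\eta_i+\chi_i+\varepsilon q,\qquad w=\sup_iw_i.$$
By (3.2), $w$ is a Lipschitz member of $\mathcal P_j$ with the stated norm bound, and $w_i$ has slope 1 near $A\cap\operatorname{supp}\chi_i$.

On $U$ we have $w_i\le u+\varepsilon q$ where $\chi_i=0$, and $w_i>u+\varepsilon q$ where $\chi_i>2\eta_i$. Therefore, near a given $z\in A$, the function $w$ is the maximum of the finitely many $w_i$ with $z\in\operatorname{supp}\chi_i$. Each of these has slope 1 near $z$, and so does $w$.

If $a=0$, then $u=0$ and we can arrange $|u_{n_i}|\le\eta_i$ on all of $Z_R$. Replace $w$ by $\max\{w,\varepsilon q\}$, which changes nothing on $U$. Then $0\le w-\varepsilon q\le\sup_i\chi_i$, and (3.3) follows. □

**Theorem 3.5.** *Let $E\subset W$ be a $G_\delta$ set with $\nu(E)=0$ for every normalized test of type $j$. Then $c_j(E)=0$. Moreover, for every $\eta>0$ there is a continuous $\varphi\in\mathcal P_j$ with $\|\varphi\|\le\eta$ and $N(\varphi)=E$.*

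*Proof.* We may assume $E\ne\emptyset$. Write $E=\bigcap_kU_k$ with decreasing open sets $U_k\subset W$.

Suppose $c_j(E)>a>0$. As in Choquet's capacitability argument, Lemma 3.4 gives, inductively, compact sets $K_k\subset U_k$ with
$$c_j(E\cap K_1\cap\dots\cap K_k)>a\qquad\text{for all }k.$$
The compact set $K=\bigcap_kK_k$ lies in $E$. By Lemma 3.3, some $u\in\mathcal P_j$ with $\|u\|<a$ has slope 1 on an open set containing $K$. This open set contains $K_1\cap\dots\cap K_k$ for large $k$, a contradiction. Hence $c_j(E)=0$.

Apply Lemma 3.4 to $E\subset U_k$ with $\varepsilon_k=2^{-k}\eta/(3+\|q\|)$, obtaining functions $w_k$ that satisfy (3.3). Then $\varphi=\sum_{k\ge1}w_k$ is a continuous member of $\mathcal P_j$ with $\|\varphi\|\le\eta$.

If $z\in E$, every summand has slope 1 near $z$. Thus $(\varphi(z+td)-\varphi(z))/t\to\infty$ as $t\downarrow0$, and $z\in N(\varphi)$.

If $z\notin E$, then $z\notin U_k$ for all large $k$. For these $k$, (3.3) gives
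$$w_k(z+td)-w_k(z)\le\varepsilon_k(\kappa+1)t\qquad(t\ge0).$$
The finitely many other summands are Lipschitz, so $z\notin N(\varphi)$. □

**Remark 3.6.** For a $G_\delta$ set $E\subset Z$, normalized tests suffice in Definition 2.3. To see this, apply Theorem 3.5 and Lemma 3.2 to $E\cap W$ and let $R\to\infty$. Since $c_1\le c_2$, the same argument shows that every martingale-null $G_\delta$ set is curve-null.

## 4 Failure Sets of the Saddle-Point Criterion and the Image Regularity Condition

Let $h:B\times X\to\mathbb R$ be bounded and continuous, with the functions $h(\cdot,x)$ equi-Lipschitz. Put $u_h(\sigma,b)=\max_{x\in S_b}h(\sigma,x)$ if $S_b\ne\emptyset$, and $u_h(\sigma,b)=\inf_{B\times X}h$ otherwise.

**Lemma 4.1.** *The function $u_h$ is upper semicontinuous and belongs to $\mathcal P_1$. It belongs to $\mathcal P_2$ if $h$ is convex in $\sigma$. If $S_b=\emptyset$, then $(\sigma,b)\notin N(u_h)$. If $S_b\neq\emptyset$, then*
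$$T_ru_h(\sigma,b)=\sup_{x\in X}\{h(\sigma,x)-r\delta(g(x)+b)\}.\tag{4.1}$$

*Proof.* Membership in $\mathcal P_j$ is clear. If $b_n\to b$ and $x_n\in S_{b_n}$, then eventually $x_n$ lies in the compact set $S_{b+d}$, and its cluster points lie in $S_b$. Hence $\{b:S_b\ne\emptyset\}$ is closed and $u_h$ is upper semicontinuous. Near a point with $S_b=\emptyset$, the bounded function $u_h$ is constant, so the point is not in $N(u_h)$. Finally, for $t\ge0$ we have $x\in S_{b+td}$ if and only if $t\ge\delta(g(x)+b)$, which gives (4.1). □

**Theorem 4.2.**

(i) *Under* (A), *$\mathcal J$ is a martingale-null $G_\delta$ set.*

(ii) *Every bounded martingale-null $G_\delta$ set $E\subset\Lambda\times\mathbb R^m$ equals $\mathcal J$ for some data satisfying* (A). *The data can be chosen with $f$ and $g$ linear and every $f(S_b)$ convex.*

*Proof.* Take $R$ so large that $\operatorname{cl}\Lambda\subset\operatorname{int}B$, and let $h(\sigma,x)=-\langle e+\sigma,f(x)\rangle$.

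The first saddle-point inequality holds exactly when $\bar x\in S_b$. So, for $S_b\ne\emptyset$, a saddle-point exists if and only if $\inf_XL(\cdot,r)=\min_{S_b}\langle e+\sigma,f\rangle$ for some $r$. By (2.1) and Lemma 4.1,
$$\mathcal J=N(u_h)\cap(\Lambda\times\mathbb R^m).\tag{4.2}$$

(i) Since $h$ is affine in $\sigma$, we have $u_h\in\mathcal P_2$. By Lemmas 3.1(iii) and 3.2, $\mathcal J$ is a $G_\delta$ set with $\nu(\mathcal J)=0$ for each test of type 2 whose martingale stays in $B$. As $R$ can be arbitrarily large, $\mathcal J$ is martingale-null.

(ii) Enlarge $R$ so that $E\subset W$, and choose $b_0$ with $\{|b|\le R\}\subset b_0+D$. Theorem 3.5 gives a continuous $\varphi\in\mathcal P_2$ with $\|\varphi\|\le1$ and $N(\varphi)=E$. Let
$$X=\{(y,v)\in\mathbb R^\ell\times(b_0+D):\ |y|\le R+2,\ \ -\langle e+\sigma,y\rangle\le\varphi(\sigma,v)\text{ for all }\sigma\in B\},$$
and put $f(y,v)=y$ and $g(y,v)=-v$.

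The set $X$ is closed, and $S_b$ is bounded because $(b_0+D)\cap(b-D)$ is bounded. If $b\notin b_0+D$, then $S_b$ is empty. Otherwise, monotonicity of $\varphi$ shows that $f(S_b)=\{y:(y,b)\in X\}$, which is convex.

Let $\bar\sigma\in\Lambda$ and $b\in b_0+D$. Take a subgradient $\zeta\in Y$ of $\varphi(\cdot,b)$ at $\bar\sigma$, so that $|\zeta|\le1$, and put
$$y=-\zeta-\big(\varphi(\bar\sigma,b)-\langle\zeta,\bar\sigma\rangle\big)e.$$
Then $|y|\le R+2$ and
$$-\langle e+\sigma,y\rangle=\varphi(\bar\sigma,b)+\langle\zeta,\sigma-\bar\sigma\rangle\le\varphi(\sigma,b)\qquad(\sigma\in B),$$
with equality at $\bar\sigma$. Thus $(y,b)\in S_b$, assumption (A) holds, and $u_h=\varphi$ on $\Lambda\times(b_0+D)$. By (4.2), $\mathcal J=E$. □

For image regularity, put
$$\xi_k=(1-1/k)\,\xi+(1/k)\langle e,\cdot\rangle\quad(k\in\mathbb N),\qquad \xi_\infty=\xi.$$
The functions $\xi_k$ decrease to $\xi$, uniformly on bounded sets, and are positive on $C\setminus\{0\}$ for finite $k$. The next lemma is a form of the familiar description of proper efficiency by dilating cones [11].

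**Lemma 4.3.** *Let $\bar x\in S_b$.*

(i) *The point $\bar x$ is a Benson solution if and only if, for some $k\in\mathbb N$, $\xi_k(f(\bar x)-f(x))\le0$ for all $x\in S_b$.*

(ii) *Condition* (2.2) *holds if and only if, for some $k\in\mathbb N$, $\xi_k(f(\bar x)-f(x))\le k\,\delta(g(x)+b)$ for all $x\in X$.*

*Each inequality persists when $k$ increases.*

*Proof.* The function $(y,v)\mapsto\xi_k(y)-k\delta(v)$ is continuous, positively homogeneous, $(C\times D)$-increasing, and positive on $(C\setminus\{0\})\times\{0\}$. The inequality in (ii) makes it nonpositive on $\operatorname{cl}\operatorname{cone}\mathcal E$, which gives (2.2).

Conversely, suppose that for every $k$ the inequality fails at some $x_k$. Put $y_k=f(\bar x)-f(x_k)$ and $t_k=\delta(g(x_k)+b)$. Then
$$(y_k,-t_kd)\in\mathcal E,\qquad 0\le kt_k<\xi_k(y_k)\le|y_k|.$$
A subsequence of $(y_k,-t_kd)/|y_k|$ converges to some $(y,0)$ with $|y|=1$ and $\xi(y)\ge0$. So $y\in C\setminus\{0\}$, and (2.2) fails.

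The same argument, with $S_b$ in place of $X$ and without the second coordinate, proves (i). The last assertion follows from the monotonicity of $\xi_k$ in $k$. □

**Theorem 4.4.**

(i) *Under* (A), *$\mathcal I=\mathcal B\cap G$ for some curve-null $G_\delta$ set $G\subset Z$.*

(ii) *Every bounded curve-null $G_\delta$ set $E\subset Z$ equals $\mathcal I$ for some data satisfying* (A). *The data can be chosen with $X$ convex, $g$ linear and $\operatorname{cl}E\subset\operatorname{int}\mathcal B$.*

*Proof.* (i) Take $R>\sup|f|$, so that $\mathcal B\subset Z_R$. For $k\in\mathbb N\cup\{\infty\}$, let $u_k$ be the function $u_h$ for $h(\sigma,x)=\xi_k(\sigma-f(x))$.

Let $\bar x$ be a Benson solution with label $z=(\sigma,b)$, and write $f(\bar x)=\sigma-se$. Then
$$\xi_k(\sigma-f(x))=s+\xi_k(f(\bar x)-f(x)).$$
Lemma 4.3(i) gives $u_k(z)=u_\infty(z)=s$ for all large $k$. Lemma 4.3(ii) and (4.1) then give
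$$\mathcal I=\mathcal B\cap G_0,\qquad G_0=\bigcap_{k\in\mathbb N}\{T_ku_k>u_\infty\}.$$
Since $T_ku_k$ is continuous and $u_\infty$ is upper semicontinuous, $G_0$ is a $G_\delta$ set.

Let $z\in\mathcal I$, and choose a finite $k$ with $u_k(z)=u_\infty(z)$. For every integer $r\ge k$,
$$T_ru_k(z)\ge T_ru_r(z)>u_k(z).$$
Hence $\mathcal I\subset\bigcup_kN(u_k)$, and $c_1(N(u_k))=0$ by Lemma 3.1(iii).

For each $n$, add up functions in $\mathcal P_1$ of norm at most $2^{-k}/n$ with slope 1 near $N(u_k)$. The sum has norm at most $1/n$ and slope 1 on an open set $V_n\supset\mathcal I$. The $G_\delta$ set $G=G_0\cap\bigcap_nV_n$ therefore satisfies $c_1(G)=0$ and $\mathcal I=\mathcal B\cap G$. It is curve-null by Lemma 3.2.

(ii) Choose $R$ with $\operatorname{cl}E\subset W$, and $b_0$ as in Theorem 4.2. Since $Y\cap C=\{0\}$, there is $\eta>0$ with $\xi(\sigma)\le-2\eta|\sigma|$ on $Y$. Thus $\xi_k(\sigma)\le-\eta|\sigma|$ on $Y$ for $k\ge2$.

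Take a continuous $\varphi\in\mathcal P_1$ with $\|\varphi\|\le\eta$ and $N(\varphi)=E$. The data
$$X=B\times(b_0+D),\qquad f(\sigma,v)=\sigma-\varphi(\sigma,v)e,\qquad g(\sigma,v)=-v$$
satisfy (A). Let $\bar x=(\bar\sigma,b)$ and $x=(\sigma,v)$ belong to $X$, and put $t=\delta(g(x)+b)$. For $k\ge2$,
$$\begin{aligned}\xi_k(f(\bar x)-f(x))&=\xi_k(\bar\sigma-\sigma)+\varphi(\sigma,v)-\varphi(\bar\sigma,b)\\&\le\varphi(\bar\sigma,v)-\varphi(\bar\sigma,b)\\&\le\varphi(\bar\sigma,b+td)-\varphi(\bar\sigma,b).\end{aligned}$$
For any $t\ge0$, equality holds at $x=(\bar\sigma,b+td)$.

By Lemma 4.3, $\bar x$ is a Benson solution of $(P_b)$ with label $(\bar\sigma,b)$, and it violates (2.2) exactly when $(\bar\sigma,b)\in N(\varphi)$. No label outside $X$ can occur. Hence $\mathcal B=X$ and $\mathcal I=E$. □

When $\ell=1$ we have $Y=\{0\}$, and the two notions of null set coincide. Theorem 4.2 then contains a converse of Clarke's theorem.

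**Corollary 4.5.** *Let $\ell=1$. A bounded set $E\subset\mathbb R^m$ is the set of feasible right-hand sides at which the distance penalty is not exact, for some data satisfying* (A), *if and only if $E$ is a $G_\delta$ set and $\beta^{-1}(E)$ is Lebesgue null for every Lipschitz curve $\beta$ with $\beta'\in\operatorname{int}D$ a.e.*

Next, suppose that a weight or a label is selected at each level of a single constraint.

**Corollary 4.6.** *Let $m=1$, $D=\mathbb R_+$, and let $\gamma:[0,1]\to\Lambda$ be measurable. The following statements are equivalent.*

(a) *The map $\gamma$ is approximately differentiable a.e.*

(b) *For all data satisfying* (A), *$(\gamma(b),b)\notin\mathcal J$ for a.e. $b$.*

(c) *For all data satisfying* (A), *$(\gamma(b),b)\notin\mathcal I$ for a.e. $b$.*

*If $\gamma$ is continuous and approximately differentiable only on a null set, then its whole graph equals $\mathcal J$ for one problem and $\mathcal I$ for another.*

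*Proof.* We use the following fact [9, 3.1.8 and 3.1.16]. A measurable function is approximately differentiable a.e. on a measurable set if and only if that set is, up to a null set, a countable union of measurable sets on which the function is Lipschitz.

By Theorems 4.2 and 4.4 and Remark 3.6, both failure sets lie in curve-null sets. Extending each Lipschitz piece of $\gamma$ to $[0,\infty)$ shows that (a) implies (b) and (c).

Suppose (a) fails. By exhaustion and Lusin's theorem, there is a compact set $J$ of positive measure such that $\gamma|_J$ is continuous but is not Lipschitz on any subset of positive measure. In the situation of the last assertion, take $J=[0,1]$. It suffices to prove that the compact graph $\Gamma$ of $\gamma|_J$ is martingale-null, since part (ii) of both theorems then applies to it.

Otherwise, Remark 3.6 gives a bounded martingale $(M_t)$, indexed by the constraint level, such that $H_t=1_\Gamma(M_t,t)$ is nonzero in $L^1(dt\times\mathbb P)$. Set $H_t=0$ before the martingale starts. On each dyadic interval of length $2^{-n}$, let $H^n$ be the time average of $H$ over the preceding interval. Then $H^n\to H$, and hence $1_{\{H^n>1/2\}}\to H$, in $L^1$.

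So there is a dyadic interval $I$ such that the event $A=\{H^n>1/2\text{ on }I\}$ has positive probability and
$$\frac1{|I|}\int_I\mathbb P(H_t=1\mid A)\,dt>\frac34.$$
Thus $\mathbb P(M_t=\gamma(t)\mid A)>3/4$ for $t$ in a set $J'\subset I\cap J$ of positive measure.

The event $A$ is known at the left endpoint of $I$, so $M$ remains a martingale on $I$ after conditioning on $A$. Put $F(t)=\mathbb E(|M_t-\gamma(t)|\mid A)$. For $t<t'$ in $J'$, Jensen's inequality and the triangle inequality give
$$F(t')\ge\mathbb E(|M_t-\gamma(t')|\mid A)\ge F(t)+\tfrac12|\gamma(t')-\gamma(t)|.$$
Hence $F$ is bounded and nondecreasing on $J'$, so it is Lipschitz on a subset of positive measure. Then so is $\gamma$, a contradiction. □

The two conditions thus admit the same selection rules. Nevertheless, their classes of failure sets differ.

**Example 4.1.** Let $\ell=2$, $m=1$ and $D=\mathbb R_+$, and identify $Y$ with $\mathbb R$. For $k\ge2$, put $a_k=4^{-5^k}$ and $s_k=a_k^{3/2}$. Let $K$ be the closure of
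$$K_0=\Big\{(\sigma,t)\in[-1,1]\times[0,1]:\ \operatorname{dist}\big(\sigma/a_k-\lfloor t/s_k\rfloor,\,2\mathbb Z\big)\le\tfrac14\ \text{ for all }k\ge2\Big\}.$$
The set $K\setminus K_0$ lies over countably many values of $t$.

*The set $K$ is curve-null.* Two points of $K_0$ over consecutive intervals $[is_k,(i+1)s_k)$ have $\sigma$-coordinates at least $a_k/2$ apart. Let $t\mapsto\sigma(t)$ be Lipschitz. Since $s_k/a_k\to0$, for large $k$ the set $\{t:(\sigma(t),t)\in K_0\}$ misses one of any two consecutive intervals. It has no density point, so it is null. Remark 3.6 gives the assertion.

*The set $K$ is not martingale-null.* Let $M^k$ be independent symmetric random walks starting at zero, with steps $\pm a_k$ at the positive multiples of $s_k$ up to time 1. The final variance of $M^k$ is $a_k^{1/2}$. Doob's inequality gives
$$\mathbb P\Big(\sup_t\Big|\sum_{i>k}M^i_t\Big|>\frac{a_k}4\Big)\le16a_k^{-2}\cdot2a_{k+1}^{1/2}=32a_k^{1/2}.$$
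The series $M=\sum_kM^k$ converges uniformly almost surely to a right-continuous martingale with jumps smaller than 1, and $\mathbb P(\sup_t|M_t|\ge1)\le2a_2^{1/2}$. Since $a_2^{1/2}=2^{-25}$, all these probabilities add up to less than 1.

For $t\in[0,1]$, the numbers $M^k_t/a_k-\lfloor t/s_k\rfloor$ and $M^i_t/a_k$ with $i<k$ are even integers. So, with positive probability, $|M_t|<1$ and $(M_t,t)\in K_0$ for all $t\in[0,1]$. Stopping $M$ when it leaves $(-1,1)$ gives a test of type 2 with $\nu(K)>0$.

After rescaling $\sigma$, we may assume $K\subset\Lambda\times\mathbb R$. Then $K$ equals $\mathcal I$ for some problem, but it is not contained in $\mathcal J$ for any problem satisfying (A).

## 5 Conclusions

Under assumption (A), we have described where two regularity properties of a nonconvex vector optimization problem can fail as the right-hand side varies. The bounded failure sets of the weighted-sum saddle-point criterion are exactly the bounded martingale-null $G_\delta$ subsets of $\Lambda\times\mathbb R^m$. The failure set of image regularity is the trace of a curve-null $G_\delta$ set on the Benson labels, and every bounded curve-null $G_\delta$ set occurs. The difference arises because the scalarized value is merely Lipschitz in a solution label, whereas it is concave in a weight.
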